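\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}

\title{An Elementary Proof of Universal Polar Decoding over One-Sided Classes with Channel Knowledge at the Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given of Alsan's theorem that one polar decoding metric achieves the compound capacity of a one-sided class of symmetric binary-input channels, provided the information set and frozen bits may depend on the channel. The proof covers finite and countable output alphabets, and gives error probability $O(2^{-N^\beta})$ at blocklength $N$ for every $\beta<1/2$. No earlier polarization theorem is used.
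\end{abstract}

\section{Introduction}
A polar code \cite{arikan} for a binary discrete memoryless channel (B-DMC) depends on the channel in two places: the information set, and the likelihoods computed by the successive cancellation decoder (SCD). Korada \cite{korada} showed that removing the first dependence has a price, since a common information set does not in general reach the compound capacity \cite{bbt}. Alsan \cite{alsan} took up the second. Her theorem says that over a one-sided class \cite{abbe} of symmetric channels, the SCD built for the worst channel $V$ reaches the compound capacity, as long as the information set is adapted to the true channel $W$. It follows from a polarization theorem for the mismatched mutual information $I(W,V)$.

The argument in \cite{alsan} tracks the mean of $\sqrt{|\Delta|}$, where $\Delta$ is the difference of the decoder's two posterior probabilities. A two-variable inequality from \cite{alsan13} makes this mean a supermartingale, and the speed of convergence is referred to the theorem of Ar{\i}kan and Telatar \cite{at}. The longer treatment \cite{alsan16}, which also studies the best rate achievable with a given metric, works with five kinds of mismatched parameters and again calls on \cite{at}.

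The short argument in \cite{alsan} leaves one passage open. The size of $\Delta$ measures how confident the decoder is, and a confident decoder can be wrong. By itself, it determines neither the limit of the mismatched mutual information nor the speed of convergence.

\begin{example}\label{ex}
Let $W$ and $V$ be binary symmetric channels with crossover probabilities $1/(2K)$ and $1/(1+2^K)$. As $K\to\infty$, we have $|\Delta|\to1$ exponentially fast, while $I(W,V)\to1/2$. Moreover, let $L$ be the decoder's likelihood ratio of the wrong input to the right one. For every fixed $s>0$, the mean of $L^s$ is at least $2^{sK}/(2K)$ and diverges. The case $s=1/2$ is the mismatched Bhattacharyya parameter.
\end{example}

This paper proves both theorems of \cite{alsan} by following the mean of $L^s$ with a \emph{shrinking} exponent $s=N^{-\eta}$. Where the decoder becomes confident, its log-likelihood ratios of the right sign grow like a power of $N$ (Proposition~\ref{prop:right}). Those of the wrong sign live on a scale below every power of $N$ (Proposition~\ref{prop:wrong}). An exponent between the two scales sends the mean of $L^s$ to zero, and repeated squaring then gives the speed.

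The simplification is in the tools. We need neither the inequality of \cite{alsan13} nor the theorem of \cite{at}, only martingale convergence and the strong law of large numbers. The text is longer than the proof printed in \cite{alsan} because it imports no lemmas and includes the passage just described. We read the speed $O(2^{-\sqrt N})$ of \cite{alsan} in the sense of its source \cite{at}, as $2^{-N^\beta}$ for every $\beta<1/2$. The literal reading fails even without mismatch.

Several ingredients are borrowed. The martingale property of $I(W,V)$, its use as an error bound, the product rule for $\Delta$, and the mean of $|\Delta|$ as a parameter are Alsan's \cite{alsan13,alsan,alsan16}. The pointwise chain rule \eqref{eq:chain} is used for matched channels in \cite{varentropy}. Chisnevski, Tal and Shamai \cite{cts} use the recursion for the mean of $L^s$ to study min-sum decoding. Absorbing a constant into an exponent, as in Lemma~\ref{lem:proc}(b), is Tal's idea \cite{tal}. Lemma~\ref{lem:proc}(a) is a standard stopping argument, cf.\ \cite{rs}, and fractional powers are familiar potential functions in this subject, see \cite{gx}.

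Section~\ref{sec:pre} sets up the recursion and three facts about processes. Section~\ref{sec:res} proves the two theorems. Section~\ref{sec:dis} discusses the exponent and uniformity over the class.

\section{Preliminaries}\label{sec:pre}
All channels are B-DMCs with a common finite or countable output alphabet $\cY$. Inputs are uniform and $\log$ has base $2$. Put
\begin{equation*}
I(W,V)=\sum_{x,y}\frac12W(y|x)\log\frac{2V(y|x)}{V(y|0)+V(y|1)} .
\end{equation*}
The sum is over the pairs with $W(y|x)>0$, and is $-\infty$ if $V(y|x)=0$ for such a pair. The symmetric capacity is $I(W)=I(W,W)$.

\begin{definition}[\cite{abbe,alsan}]
A class $\cW$ is \emph{one-sided} if $I(\cdot)$ has a unique minimizer $V$ on the closure of $\cW$, and
\begin{equation}\label{eq:onesided}
I(W,V)\ge I(V)\quad\text{for all }W\in\cW .
\end{equation}
\end{definition}
If the channels in $\cW$ are symmetric, $I(V)$ is the compound capacity of $\cW$.

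The polar transforms of a channel are
\begin{align*}
W^+(y_1y_2u_1|u_2)&=\tfrac12W(y_1|u_1\oplus u_2)W(y_2|u_2),\\
W^-(y_1y_2|u_1)&=\textstyle\sum_{u_2}W^+(y_1y_2u_1|u_2).
\end{align*}
Let $B_1,B_2,\dots$ be independent fair bits. Starting from $(W_0,V_0)=(W,V)$, apply to both channels at step $n$ the plus transform if $B_n=1$ and the minus transform otherwise. With $N=2^n$, the resulting pair $(W_n,V_n)$ is a uniform choice among the synthetic pairs $(W_N^{(i)},V_N^{(i)})$ of \cite{arikan}. Put $k_n=B_1+\dots+B_n$. We discard the null event on which $k_n/n\not\to1/2$.

The symbols $\Prob$, $\Expt$ and ``a.s.'' refer to the bits $B_n$. The symbols $\sP$ and $\sE$ refer to the channel input and output, with these bits fixed. A \emph{process} is a real sequence $Q_n$ whose $n$th term is a function of $B_1,\dots,B_n$. We write $Q_n^-$ and $Q_n^+$ for the two possible values of $Q_{n+1}$. A nonnegative sequence is \emph{negligible} if, for every $\beta<1/2$, it is eventually at most $2^{-N^\beta}$.

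From now on assume $I(W,V)>-\infty$. For an input $X$ and output $Y$ of $W$, define
\begin{equation*}
L=\frac{V(Y|X\oplus1)}{V(Y|X)}\in[0,\infty),\qquad \Delta=\frac{1-L}{1+L}.
\end{equation*}
Let $L_n$ and $\Delta_n$ be the same variables for $(W_n,V_n)$, and set
\begin{align*}
I_n&=I(W_n,V_n)=\sE\log(1+\Delta_n),\\
H_n&=1-I_n=\sE\log(1+L_n).
\end{align*}

\begin{lemma}\label{lem:rec}
If $L',L''$ are independent copies of $L$, the ratios for $(W^-,V^-)$ and $(W^+,V^+)$ are distributed as
\begin{equation}\label{eq:rec}
L^-=\frac{L'+L''}{1+L'L''},\qquad L^+=L'L''.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Send $(U_1\oplus U_2,U_2)$ over two copies of $W$. Relative to this pair, $V$ gives the four input pairs the weights $1,L',L'',L'L''$, according to which inputs are flipped. The bit $U_1$ is wrong when exactly one input is flipped. Given $U_1$, the bit $U_2$ is wrong when both are.
\end{IEEEproof}

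From \eqref{eq:rec} we read off
\begin{gather}
(1+L^-)(1+L^+)=(1+L')(1+L''),\label{eq:chain}\\
\Delta^-=\Delta'\Delta'',\qquad|\Delta^+|\le|\Delta'|+|\Delta''|,\label{eq:delta}\\
(L^-)^s\le (L')^s+(L'')^s\quad(0<s\le1).\label{eq:sub}
\end{gather}
The inequality in \eqref{eq:delta} holds because $|\Delta|=\tanh(\frac12|\ln L|)$ and $\tanh$ is increasing and subadditive on $[0,\infty]$. The product rule in \eqref{eq:delta} also gives
\begin{equation}\label{eq:min}
\begin{gathered}
|\log L^-|\le\min\{|\log L'|,|\log L''|\},\\
L^-\le\max\{1,L',L''\}.
\end{gathered}
\end{equation}
By \eqref{eq:chain}, $H_n$ is a nonnegative martingale. In particular, it is a.s.\ bounded.

\begin{lemma}\label{lem:proc}
Let $Q_n$ be a nonnegative process.

(a) Fix $\rho>0$. On the event that $Q_n^-+Q_n^+\le2\rho Q_n$ for all large $n$, a.s.\ $Q_n=O(\rho^n)$.

(b) Fix $0\le\eta<1/2$. Suppose that, along a given sequence of bits, $Q_n\to0$ and
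\[
Q_{n+1}^{2^\eta}\le2Q_n^{1+B_{n+1}}+\delta_n
\]
with $\delta_n$ negligible. Then $Q_n\le2^{-N^\beta}$ eventually, for every $0<\beta<1/2-\eta$.

(c) Suppose $Q_n\le1$, $Q_n^-\le Q_n^2$ and $Q_n^+\le2Q_n$, or the same with the signs exchanged. Then a.s.\ either $Q_n\to1$ or $Q_n$ is negligible.
\end{lemma}
\begin{IEEEproof}
(a) Start $\rho^{-n}Q_n$ at time $m$ and stop it when the inequality first fails. This gives a nonnegative supermartingale, which is a.s.\ bounded. On the given event there is an $m$ for which it is never stopped.

(b) Choose $\eta<\gamma<1/2-\beta$ and put $a_n=2^{k_n-\gamma n}=N^{1/2-\gamma+o(1)}$. For large $n$ we have $Q_n<1$, $\delta_n\le4^{-a_n}$ and
\[
Q_{n+1}^{2^\gamma}\le\tfrac13Q_{n+1}^{2^\eta}\le\max\{Q_n^{1+B_{n+1}},\delta_n\}.
\]
Since $2^\gamma a_{n+1}=(1+B_{n+1})a_n$, this gives $Q_{n+1}^{1/a_{n+1}}\le\max\{Q_n^{1/a_n},1/2\}$. Hence $Q_n\le c^{a_n}$ eventually, for some $c<1$.

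(c) By symmetry consider the first case, and let $u=\sqrt{Q_n}$. We claim that $(1-u^-)^2+(1-u^+)^2\ge2(1-u)^2$. If $u\ge1/2$, the first term suffices, as $1-u^-\ge(1+u)(1-u)$. If $u\le1/2$, then $u^-+u^+\le u^2+\sqrt2u\le2u$, and convexity gives the claim. So $(1-\sqrt{Q_n})^2$ is a bounded submartingale, and $Q_n$ converges a.s. There are infinitely many minus steps, so the limit is at most its own square, and is $0$ or $1$. If it is $0$, apply (b) to the bits $1-B_n$, with $\eta=0$ and $\delta_n=0$.
\end{IEEEproof}

\section{Results}\label{sec:res}
By \eqref{eq:delta} and Lemma~\ref{lem:proc}(c), the process $D_n=\sE|\Delta_n|$ a.s.\ either is negligible or tends to $1$. We will show that $|I_n|$ is negligible in the first case and $1-I_n$ in the second. We begin by disposing of very large values of $L_n$. For $n\ge1$, put
\[
T_n=n2^{k_n},\qquad G_n=\sE\bigl[\log(1+L_n)\mathbf 1\{\log L_n>T_n\}\bigr].
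\]

\begin{lemma}\label{lem:tail}
Almost surely, $G_n$ is negligible.
\end{lemma}
\begin{IEEEproof}
If $\cY$ is finite, then $\log L_0\le C$ for some constant $C\ge0$. By \eqref{eq:rec} and \eqref{eq:min}, $\log L_n\le C2^{k_n}$, so $G_n=0$ for $n\ge C$. The rest of the proof is needed only for infinite $\cY$.

Let $d_n=\sP[|\log L_n|>T_n]$ and $f_n=\sP[L_n>0]$. By \eqref{eq:rec} and \eqref{eq:min},
\begin{align*}
d_n^-&\le d_n^2,& d_n^+&\le2d_n-d_n^2,& G_n^-&\le2d_nG_n,\\
f_n^+&=f_n^2,& f_n^-&=2f_n-f_n^2,& G_n^+&\le4f_nG_n.
\end{align*}
For $G_n^-$, note that $\log L^->T_n$ forces one copy to be at least $L^-$ and the other to have $|\log L|>T_n$. For $G_n^+$, note that $\log L^+>2T_n$ forces the larger copy to exceed $2^{T_n}$ and the other to be positive, and that $\log(1+L^+)\le2\log(1+\max\{L',L''\})$.

For fixed $n$, the process $j\mapsto\sP[|\log L_j|>n2^{k_j}]$ obeys the same bounds as $d_j$, so it is a supermartingale. Also $f_j$ is a martingale. Therefore
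\[
\Expt[d_n+f_n-1]\le\sP[n<|\log L_0|<\infty]\to0 .
\]
As $d_n+f_n-1\ge0$, Fatou's lemma shows that a.s.\ $d_n$ and $f_n$ do not both tend to $1$. By Lemma~\ref{lem:proc}(c), one of them is negligible. If it is $d_n$, let $j<n$ be the last index with $B_{j+1}=0$. Then $G_n\le4^nd_jG_1$, and $j/n\to1$ because $k_n/n\to1/2$. So $G_n$ is negligible. If it is $f_n$, use the last plus step instead.
\end{IEEEproof}

The next two propositions separate the two scales described in the introduction. For $0<s\le1$, let $z_n(s)=\sE\min\{L_n^s,1\}$. This is nonincreasing in $s$.

\begin{proposition}\label{prop:right}
On the event $D_n\to1$, a.s.\ $z_n(N^{-1/5})\to0$.
\end{proposition}
\begin{IEEEproof}
On this event $|\log L_n|\to\infty$ in $\sP$-probability. Since $\sP[\log L_n>t]\le H_n/t$ and $H_n$ is bounded, $L_n\to0$ in $\sP$-probability. Hence
\[
w_n=\inf_{0<s\le1}\bigl(\sqrt{z_n(s)}+s^{1/4}\bigr)\to0 .
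\]
Fix $s$, and write $z=z_n(s)$ and $v=\sqrt z+s^{1/4}$. By \eqref{eq:sub}, $z_n^-(s)\le2z$. As $t\mapsto\min\{e^t,1\}$ is $1$-Lipschitz,
\begin{multline*}
\min\{xy,1\}\le\min\{x,1\}\min\{y,1\}\\+\ln\max\{x,1\}+\ln\max\{y,1\}
\end{multline*}
for $x,y\ge0$, so $z_n^+(s)\le z^2+2sH_n\le(1+2H_n)v^4$. By Jensen's inequality, $z_n^+(2s/3)\le z_n^+(s)^{2/3}$. Using the exponent $s$ in $w_n^-$ and $2s/3$ in $w_n^+$, we get
\[
w_n^-+w_n^+\le1.91\,v+(1+2H_n)^{1/3}v^{4/3},
\]
because $\sqrt2$ and $1+(2/3)^{1/4}$ are below $1.91$. Taking the infimum over $s$ replaces $v$ by $w_n$. Thus $w_n^-+w_n^+\le1.92\,w_n$ eventually, and Lemma~\ref{lem:proc}(a) gives $w_n=O(0.96^n)=o(N^{-1/20})$. For large $n$, some $s<N^{-1/5}$ therefore has $z_n(s)<N^{-1/10}$.
\end{IEEEproof}

Fix $0<\eta\le1/5$, and put $\sigma_n=N^{-\eta}$ and $\bar L_n=\min\{L_n,2^{T_n}\}$. This truncation costs little in the step from $n$ to $n+1$. With probability at least $1-2G_n$, neither copy of $L_n$ is truncated. In any case $T_{n+1}\le4T_n$, so for $0<s\le\sigma_n$ both $\bar L_{n+1}^s$ and $((1+\bar L_{n+1})^s-1)/s$ are at most $2^{5T_n\sigma_n}/\sigma_n$. Here we used that $(a^s-1)/s$ is nondecreasing in $s$. Hence the event that a copy is truncated contributes at most
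\[
\delta_n=4G_n2^{5T_n\sigma_n}/\sigma_n
\]
to each of \eqref{eq:M} and \eqref{eq:Z} below. This sequence is a.s.\ negligible, by Lemma~\ref{lem:tail} and $T_n\sigma_n=N^{1/2-\eta+o(1)}$. For finite $\cY$ and large $n$, simply $\bar L_n=L_n$ and $\delta_n=0$.

\begin{proposition}\label{prop:wrong}
Almost surely, $\sE(1+\bar L_n)^{\sigma_n}\to1$.
\end{proposition}
\begin{IEEEproof}
Let $M_n(s)=(\sE(1+\bar L_n)^s-1)/s$, which is nondecreasing in $s$. Raise \eqref{eq:chain} to the power $s$, and use $(a-1)+(b-1)\le ab-1$ for $a,b\ge1$. For $s\le\sigma_n$, this gives
\begin{equation}\label{eq:M}
M_n^-(s)+M_n^+(s)\le2M_n(s)+sM_n(s)^2+\delta_n .
\end{equation}
We choose $s$ so as to keep the quadratic term small. Let $s_0=1$ and, for $n\ge1$,
\[
Q_n=1+M_n(s_{n-1}),\quad s_n=\min\Bigl\{s_{n-1},\sigma_n,\frac1{nQ_n}\Bigr\}.
\]
Then $M_n(s_n)\le Q_n-1$ and $s_nM_n(s_n)\le1/n$. So \eqref{eq:M} yields
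\[
Q_n^-+Q_n^+\le(2+1/n+\delta_n)Q_n .
\]
By Lemma~\ref{lem:proc}(a) with $\rho=2^{\eta/2}$, a.s.\ $Q_n=O(N^{\eta/2})$. Thus $\max_{j\le n}jQ_j=o(1/\sigma_n)$, and $s_n=\sigma_n$ for large $n$. For these $n$ we have $0\le\sigma_nM_n(\sigma_n)\le1/n$.
\end{IEEEproof}

We can now prove the two theorems of \cite{alsan}.

\begin{theorem}\label{thm:pol}
Let $W$ and $V$ be B-DMCs with $I(W,V)>-\infty$. Then $I_n=I(W_n,V_n)$ converges a.s.\ to a limit $I_\infty\in\{0,1\}$, and
\[
\Prob[I_\infty=1]\ge I(W,V).
\]
Moreover, a.s., for every $\beta<1/2$ we have $|I_n-I_\infty|\le2^{-N^\beta}$ for all large $n$.
\end{theorem}
\begin{IEEEproof}
Suppose first that $D_n$ is negligible. If $L_n\le3$, then $\Delta_n\ge-1/2$ and $|\log(1+\Delta_n)|\le2|\Delta_n|$. If $3<L_n\le2^{T_n}$, then $|\log(1+\Delta_n)|\le T_n\le2T_n|\Delta_n|$. Hence $|I_n|\le2T_nD_n+G_n$, which is negligible.

Suppose next that $D_n\to1$, and let $Z_n=\sE\bar L_n^{\sigma_n}$. By Propositions~\ref{prop:right} and~\ref{prop:wrong},
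\begin{equation}\label{eq:Zto0}
Z_n\le z_n(\sigma_n)+\sE(1+\bar L_n)^{\sigma_n}-1\to0 .
\end{equation}
Jensen's inequality, followed by \eqref{eq:rec} and \eqref{eq:sub}, gives
\begin{equation}\label{eq:Z}
Z_{n+1}^{2^\eta}\le\sE\bar L_{n+1}^{\sigma_n}\le2Z_n^{1+B_{n+1}}+\delta_n .
\end{equation}
By Lemma~\ref{lem:proc}(b), $Z_n\le2^{-N^\beta}$ eventually, for every $\beta<1/2-\eta$. For $x\ge0$ and $0<s\le1$ we have
\begin{equation}\label{eq:log}
s\ln(1+x)\le\ln(1+x^s)\le x^s,
\end{equation}
so $H_n\le G_n+Z_n/(\sigma_n\ln2)$. Letting $\eta$ run through $1/5,1/6,\dots$ shows that $H_n=1-I_n$ is negligible.

Finally, Fatou's lemma applied to the martingale $H_n$ gives $\Prob[I_\infty=0]\le H_0=1-I(W,V)$.
\end{IEEEproof}

The SCD for $V$ is told the information set and the frozen bits. At an information index $i$, it picks a bit $u$ maximizing $V_N^{(i)}(y_1^N,\hat u_1^{i-1}|u)$, with ties broken arbitrarily.

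\begin{theorem}\label{thm:main}
Let $\cW$ be a one-sided class with minimizer $V$. Let $R<I(V)$, $0<\beta<1/2$ and $\epsilon=2^{-N^\beta}$. For each $W\in\cW$ and all large $n$, the information set
\[
\cA_N^\epsilon(W,V)=\{i:I(W_N^{(i)},V_N^{(i)})\ge1-\epsilon\}
\]
has at least $NR$ elements. Over $W$, the SCD for $V$ has block error probability at most $N2^{-N^\beta}$ on average over the frozen bits, and hence for some choice of them. In particular, if the channels in $\cW$ are symmetric, this decoder achieves the compound capacity.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:pol} and \eqref{eq:onesided},
\[
\frac{|\cA_N^\epsilon(W,V)|}{N}=\Prob[H_n\le\epsilon]\to\Prob[I_\infty=1]\ge I(V)>R .
\]
Let all $N$ input bits be uniform. If the first error occurs at index $i$, then the ratio $L$ of the pair $(W_N^{(i)},V_N^{(i)})$ is at least $1$. At an information index, $\sP[L\ge1]\le\sE\log(1+L)\le\epsilon$. Summing over these indices completes the proof.
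\end{IEEEproof}

\section{Discussions}\label{sec:dis}
The threshold $2^{-N^\beta}$ cannot be replaced by $C2^{-\sqrt N}$ with a constant $C$. Let $W=V$ be the erasure channel with erasure probability $1/4$. Then $H_n$ is the erasure probability of $W_n$, which is at least $4^{-2^{k_n}}$. For large $n$, the bound $H_n\le C2^{-\sqrt N}$ therefore forces $k_n\ge n/2-2$. This event has probability tending to $1/2$, whereas $I(V)=3/4$. The finer behavior for matched decoding is described in \cite{hmtu}.

In Theorem~\ref{thm:main}, as in the proof in \cite{alsan}, the blocklength needed may depend on $W$. For finite $\cY$, compactness removes this dependence. The set $\mathcal K=\{W:I(W,V)\ge I(V)\}$ is compact. For fixed $m$, $s$ and $B_1,\dots,B_m$, the moment $\sE L_m^s$ is a polynomial in the entries of $W\in\mathcal K$. Put $\alpha=(I(V)-R)/3$. Given $W\in\mathcal K$, \eqref{eq:Zto0} provides $m$ and $s=\sigma_m$ such that
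\[
\Prob\bigl[\log\sE L_m^s<-1-3/\alpha\bigr]>R+2\alpha ,
\]
and this persists in a neighborhood of $W$. Keeping $s$ fixed and iterating \eqref{eq:rec} and \eqref{eq:sub}, we get for $n\ge m$
\[
2^{k_m-k_n}\log\sE L_n^s\le\log\sE L_m^s+\sum_{j>m}2^{k_m-k_j}.
\]
The sum has mean $3$, so it exceeds $3/\alpha$ with probability at most $\alpha$. By \eqref{eq:log}, every channel in the neighborhood satisfies $H_n\le2^{-2^{k_n-k_m}}/(s\ln2)$ with probability above $R+\alpha$. This bound is the same throughout the neighborhood, and for large $n$ it is below $2^{-N^\beta}$ with probability at least $1-\alpha$. Finitely many such neighborhoods cover $\mathcal K$, so one threshold on $n$ serves all of $\cW$. We do not claim this uniformity for infinite $\cY$.

\end{document}
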